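\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{\LARGE\bf Worst-Case Distortion Security for Linear Gaussian Systems\\ with a Logarithmic Key}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system with an $n$-dimensional state reports it losslessly over a public link, using a short secret key. Agarwal, Karmoose, Diggavi, Fragouli and Tabuada showed that $3n$ key bits keep an eavesdropper's worst-case distortion at $0.9998$ of its maximum. They assume a nondegenerate Gaussian initial state with diagonal covariance, inputs independent of the state, and a system matrix with no singular value below one. We show that under these assumptions two bits attain the maximum exactly, in every dimension, and one bit does not. We then treat all linear Gaussian systems, including stable, time-varying and closed-loop ones. One key of $\lceil\log_2((2n+4)/\varepsilon)\rceil$ bits keeps the eavesdropper's error covariance above $1-\varepsilon$ times the prior covariance, almost surely and at all times. For $n\ge2$, an encoder that does not know the future system matrices needs $\log_2((n-1)/\varepsilon)$ bits to give this guarantee for all such systems. If the matrices are known in advance, the terms $\log_2 n$ and $\log_2(1/\varepsilon)$ are still each necessary.
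\end{abstract}

\section{Introduction}

An eavesdropper on a cyber-physical system usually wants an accurate estimate of its state. A key that is far too short for perfect secrecy can still deny her one, provided that the few trajectories consistent with the transmissions lie far apart. Agarwal et al.~\cite{akdft,cdc} formalized this through the \emph{worst-case distortion} $D_W$: the eavesdropper's conditional mean square error, minimized over time and over the transmitted sequence. It is at most $D_W^{\max}$, its value when nothing is transmitted.

Their main worst-case result~\cite[Theorem V.4]{akdft} spends three key bits on each coordinate of a Gaussian initial state and discloses all later inputs. It gives $D_W\ge0.9998\,D_W^{\max}$ when the initial covariance is diagonal, the inputs are independent of the state, and the dynamics contract no direction. The last two conditions exclude a plant under stabilizing feedback.

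Consider a drone holding its position in gusty wind. Its controller soon erases the effect of the initial state, so an eavesdropper, Eve, who is told the gusts will locate it. The gusts themselves must be hidden, indefinitely, with a key that is never renewed. The drone could simulate independent decoys and let the key mark the true trajectory. But independent decoys sometimes gather near one point, and the worst-case distortion is then zero. Pushing them apart is delicate, because a decoy that does not move like a real drone can be discarded.

We construct decoys that each have exactly the law of the true trajectory and yet never gather. They come in pairs. The noise of one member is a mirror image of the noise of the other, with the mirror chosen from the current positions of all the pairs. This choice makes the midpoints of the pairs obey the covariance recursion of the system, up to a constant factor, as an inequality on every sample path.

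Our contributions are as follows.

\noindent$\bullet$ Under the assumptions of~\cite[Theorem V.4]{akdft} listed above, two bits give $D_W=D_W^{\max}$ and one bit does not. Two bits suffice for any point-symmetric initial density of finite variance (Theorem~\ref{thm:two}).

\noindent$\bullet$ Our main result covers every linear Gaussian system and every horizon. A key with an even number $M>2n+4$ of values preserves a fraction $1-(2n+4)/M$ of the prior variance, in every direction and at every time (Theorem~\ref{thm:main}). The scheme uses private randomness and longer packets. Both can be removed at an arbitrarily small loss (Theorem~\ref{thm:det}).

\noindent$\bullet$ For $n\ge2$, guaranteeing $D_W\ge(1-\varepsilon)D_W^{\max}$ on this class takes $\log_2(n/\varepsilon)+O(1)$ bits, no more and no fewer, if the encoder learns the system matrices as time goes on. If it knows them in advance, we prove that the dependence on each of $n$ and $\varepsilon$ separately is optimal (Corollary~\ref{cor:key}).

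\subsection{Related Work}

Shannon's cipher system~\cite{shannon} was studied under a distortion criterion by Yamamoto~\cite{yamamoto} and by Schieler and Cuff~\cite{schieler}, for long blocks from a memoryless source. Tsai et al.~\cite{tsai} showed that $k$ bits secure a fraction $1-2^{-k}$ of the \emph{average} distortion of one sample drawn uniformly from a finite set of reals. State-secrecy codes~\cite{tsiamis} need no key, but rely on Eve missing a packet. For the worst-case metric with a finite key and an eavesdropper who hears everything, we know of no improvement on~\cite{akdft}.

Several of our tools come from other fields. Mirroring as a cipher is from~\cite{akdft,cdc}. Noise drawn orthogonally to an ensemble appears in Pham's second-order exact sampling~\cite{pham}; see also~\cite{raanes}. That method matches sample moments, whereas a cipher must also give each member the correct law. Reflecting the quantile of a Gaussian radius is the scale-balanced antithetic variable of Durbin and Koopman~\cite{durbin}. Section~\ref{sec:exact} uses the classical splitting of a centered law into centered two-point laws (see~\cite{pinelis}), Rosenblatt's transformation~\cite{rosenblatt}, and the rotated simplices of~\cite{genz}. Theorem~\ref{thm:det} follows the known principle that causal couplings can be approximated by deterministic ones~\cite{lacker}. The rounding in Theorem~\ref{thm:lti} is in the style of Beck and Fiala~\cite{beck}.

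\subsection{Notation}
We write $A'$ for the transpose, $\one$ for the all-ones vector, $[M]=\{1,\dots,M\}$, $x_+=\max(x,0)$ and $X_1^t=(X_1,\dots,X_t)$. The mean, covariance and conditional covariance of $X$ are $\mu_X$, $R_X$ and $R_{X|Z}$. The relation $P\succeq Q$ means that $P-Q$ is positive semidefinite.

\section{System Model}

\subsection{System Dynamics}
We consider two models for the states $X_1,\dots,X_T\in\R^n$. The first is that of~\cite[Theorem V.4]{akdft}:
\begin{equation}\label{eq:indep}
X_{t+1}=AX_t+W_t,\qquad W_1^{T-1}\text{ independent of }X_1 .
\end{equation}
Here $W_t=BU_t+w_t$ collects the input and the noise, and may have any joint law with finite second moments.

The second is the general \emph{linear Gaussian system}
\begin{equation}\label{eq:gauss}
X_t=A_tX_{t-1}+a_t+L_tg_t,\qquad X_0=0,
\end{equation}
with deterministic coefficients $(A_t,a_t,L_t)$ and independent standard Gaussian vectors $g_t$. The matrix $L_t$ has linearly independent columns, possibly none, so the noise covariance is arbitrary. This model includes affine state feedback. It also includes the Kalman estimate of a partially observed linear Gaussian plant under affine feedback from that estimate, since the innovations are independent and Gaussian.

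\subsection{Communication and Attacker/Defender Models}
Alice and Bob share a key $K\in[M]$. A $k$-bit key has $M=2^k$. Alice may also have private randomness $\omega$. The key, $\omega$ and the trajectory are independent. A \emph{cipher} consists of measurable maps with
\[
Z_t=\mathcal E_t(X_1^t,K,\omega),\qquad \Gamma_t(Z_1^t,K)=X_t\quad\text{almost surely (a.s.)},
\]
where the packets $Z_t$ lie in a standard Borel space. The encoder may have memory, as does the one in~\cite[Theorem V.4]{akdft}. A cipher is \emph{deterministic} if it does not use $\omega$. Our schemes use uniform keys, and our lower bounds allow any key distribution.

Eve knows the system and the cipher. She sees all of $Z=Z_1^T$ before estimating any state.

A cipher for the whole class~\eqref{eq:gauss} is \emph{online} if $\mathcal E_t$ and $\Gamma_t$ depend on the coefficients only through those with index at most $t$. This is the relevant notion when gains or operating modes are switched during operation.

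\subsection{Distortion Metrics and Design Goals}
Following~\cite{akdft}, and ignoring null sets of transmissions, let
\[
D_W=\operatorname*{ess\,inf}_{Z}\ \min_{t\in[T]}\tr R_{X_t|Z},\qquad
D_W^{\max}=\min_{t\in[T]}\tr R_{X_t}.
\]
The law of total variance gives $D_W\le D_W^{\max}$. We seek the shortest key for which $D_W\ge(1-\varepsilon)D_W^{\max}$.

\section{Attaining the Maximum Distortion with Independent Inputs}\label{sec:exact}

In this section the system follows~\eqref{eq:indep}. As in~\cite{akdft}, only $X_1$ is encrypted, and afterwards Alice sends $Z_{t+1}=X_{t+1}-AX_t=W_t$. These packets are independent of $(X_1,Z_1)$, so
\begin{equation}\label{eq:prop}
R_{X_t|Z}=A^{t-1}R_{X_1|Z_1}(A^{t-1})' .
\end{equation}

\subsection{Building Step: Hiding a Mean with One Bit}

\begin{lemma}\label{lem:pair}
Let the real random variable $q$ have density $f$ and mean $\bar q$. Put
\[
h(x)=\int_{\bar q}^x(u-\bar q)f(u)\,du,\qquad h_0=\E(q-\bar q)_+,\qquad b=1\{q>\bar q\}.
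\]
Then a.s.\ $0<h(q)<h_0$, the pair $(b,h(q))$ determines $q$, and $\E[q\mid h(q)]=\bar q$.
\end{lemma}
\begin{IEEEproof}
The function $h$ is absolutely continuous. It falls from $h_0$ to $0$ on $(-\infty,\bar q]$ and rises from $0$ to $h_0$ on $[\bar q,\infty)$. Its countably many intervals of constancy have probability zero, which gives the first two claims. For bounded measurable $\varphi$, a change of variables on each half-line gives
\[
\E[(q-\bar q)\varphi(h(q))]=-\int_0^{h_0}\varphi+\int_0^{h_0}\varphi=0,
\]
which is the third.
\end{IEEEproof}

\subsection{Two Bits in Every Dimension}
The trace of a covariance depends only on the mean and the mean squared norm. One bit will protect each.

\begin{theorem}\label{thm:two}
In model~\eqref{eq:indep}, let all singular values of $A$ be at least one.
\begin{enumerate}
\item If $X_1$ has finite second moment and a density symmetric about its mean, then a deterministic two-bit cipher with $Z_t\in\R^n$ attains $D_W=D_W^{\max}$.
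\item If $X_1$ is Gaussian with nonsingular covariance, no one-bit cipher does so.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $Y=X_1-\mu_{X_1}$, $q=\|Y\|^2$ and $\bar q=\E q$. Since $A'A\succeq I$, we have $\tr(APA')\ge\tr P$ for all $P\succeq0$. Together with the independence in~\eqref{eq:indep}, this gives $D_W^{\max}=\bar q$.

1) Let $s=1$ if the first coordinate of $Y$ is negative and $s=0$ otherwise. Put $y=(-1)^sY$. By symmetry, $s$ is a fair bit independent of $y$. The map $y\mapsto(q,y_2,\dots,y_n)$ is a diffeomorphism from $\{y_1>0\}$ onto its image, so this vector has a density. For $2\le i\le n$, let $V_i$ be the conditional distribution function of $y_i$ given $(q,y_2,\dots,y_{i-1})$, evaluated at $y_i$. Then $V=(V_2,\dots,V_n)$ is uniform on the unit cube and independent of $q$. Taking conditional quantiles recovers $y$ from $(q,V)$ a.s. With $h,h_0,b$ from Lemma~\ref{lem:pair}, Alice sends
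\[
Z_1=\big(h(q)+h_0C,\ V\big),\qquad C=(2s+b+K)\bmod4 .
\]
This packet is equivalent to $(h(q),V,C)$, so Bob can decode.

The variable $C$ is independent of $X_1$. Hence $s$ remains fair given $(y,C)$, and $\E[Y|Z_1]=0$. Also $\E[q|Z_1]=\E[q|h(q)]=\bar q$. Thus $\tr R_{X_1|Z_1}=\bar q$, and~\eqref{eq:prop} gives $\tr R_{X_t|Z}\ge\bar q$ for every $t$.

2) Suppose $\tr R_{Y|Z}\ge\bar q$ a.s. The law of total variance forces $\E[Y|Z]=0$ and $\E[q|Z]=\bar q$. Given $Z$, the vector $Y$ takes at most two values. They must lie on opposite rays, with norms $u\le v$ and probabilities $v/(u+v)$ and $u/(u+v)$, where $uv=\bar q$.

Let $0<r<\sqrt{\bar q}$, so that $v>r$. If $u\in[r/2,r]$, then $v\ge\bar q/r$, and the far point is $u^2/\bar q\ge r^2/(4\bar q)$ times as likely as the near one. Averaging over $Z$,
\[
\Pr(\|Y\|\ge\bar q/r)\ \ge\ \frac{r^2}{4\bar q}\Pr(r/2\le\|Y\|\le r).
\]
As $r\to0$, the right side has order $r^{n+2}$, while the left side decays faster than every power of $r$. This is a contradiction.
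\end{IEEEproof}

\textbf{Example.} For $X_1\sim\cN(0,1)$, revealing $h(q)$ amounts to revealing $|X_1|e^{-X_1^2/2}$. Four points share this value, and the key hides which one occurred. Eve's posterior on them always has mean zero and variance one.

\subsection{Arbitrary System Matrices}
For general $A$ and diagonal $\Sigma=R_{X_1}$, the proof of~\cite[Theorem V.4]{akdft} gives $\tr R_{X_t|Z}\ge0.9998\tr(A^{t-1}\Sigma(A^{t-1})')$ with $3n$ bits.\footnote{The bound is stated there through the singular values of $A$. The two forms agree for diagonal $A$ but not in general. We compare with the form that the proof establishes.} The constant can be raised to one with $\lceil\log_2(2n+2)\rceil$ bits, which is fewer for every $n$.

\begin{theorem}\label{thm:simplex}
In model~\eqref{eq:indep}, let $X_1\sim\cN(\mu,\Sigma)$ with $\Sigma$ nonsingular. If $M\ge2n+2$, a cipher with private randomness attains $R_{X_t|Z}=A^{t-1}\Sigma(A^{t-1})'$ a.s.\ for all $t$.
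\end{theorem}
\begin{IEEEproof}
Write $X_1=\mu+\Sigma^{1/2}\sqrt q\,\Theta$, where $q\sim\chi_n^2$ and $\Theta$ is an independent uniform unit vector. Let the unit vectors $v_0,\dots,v_n$ form a regular simplex, so that $\sum v_j=0$ and $\sum v_jv_j'=\frac{n+1}{n}I$. For a Haar orthogonal matrix $O$ and an independent uniform $J\in\{0,\dots,n\}$, the vector $Ov_J$ is uniform on the sphere. Alice draws $(O,J)$ from its conditional law given $Ov_J=\Theta$. Then $O$, $J$ and $q$ are independent.

She sends $O$, $h(q)$ and $(2J+b+K)\bmod M$, from which Bob recovers $X_1$. Given this packet, $J$ is uniform and independent of $q$, and $q$ has mean $n$. So $\sqrt q\,\Theta$ has conditional mean $0$ and covariance $I$. Now apply~\eqref{eq:prop}.
\end{IEEEproof}

\section{Optimizing the Worst Case Distortion for Linear Gaussian Systems}

For stable $A$, the right side of~\eqref{eq:prop} tends to zero however $X_1$ is encrypted. We now encrypt the noise as well.

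\begin{theorem}[Main result]\label{thm:main}
Let $M>2n+4$ be even. There is an online cipher, with private randomness and a uniform key in $[M]$, that has the following property. For every system~\eqref{eq:gauss} and every finite or infinite horizon, $Z$ is independent of $K$, and a.s.\ for all $t$,
\begin{equation}\label{eq:main}
\E[X_t|Z]=\mu_{X_t},\qquad R_{X_t|Z}\succeq\Big(1-\frac{2n+4}{M}\Big)R_{X_t}.
\end{equation}
In particular, for $0<\varepsilon<1$, a key of $\lceil\log_2((2n+4)/\varepsilon)\rceil$ bits gives $D_W\ge(1-\varepsilon)D_W^{\max}$.
\end{theorem}

\subsection{Building Step: A Mirror for Gaussian Vectors}
Let $F_d$ be the distribution function of the norm of a standard Gaussian vector in $\R^d$. The map $\tau_d(\rho)=F_d^{-1}(1-F_d(\rho))$ is an involution of $(0,\infty)$ that preserves this distribution.

Let $\cV\subset\R^m$ be a subspace of codimension $d\ge2$. Write $\xi\notin\cV$ as $\xi=v+\rho u$, where $v\in\cV$, $\rho>0$ and $u$ is a unit vector in $\cV^\perp$. Define
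\[
\alpha_\cV(\xi)=-v+\tau_d(\rho)\,u .
\]

\begin{lemma}\label{lem:mirror}
The map $\alpha_\cV$ is an involution and preserves $\cN(0,I_m)$. For every $\xi\notin\cV$,
\[
\xi+\alpha_\cV(\xi)\in\cV^\perp,\qquad \|\xi+\alpha_\cV(\xi)\|^2\ge4(d-1).
\]
\end{lemma}
\begin{IEEEproof}
Under $\cN(0,I_m)$ the variables $v,\rho,u$ are independent, and each is mapped by an involution that preserves its law. Also $\xi+\alpha_\cV(\xi)=(\rho+\tau_d(\rho))u$. It remains to show that $\rho+\tau_d(\rho)\ge2a$, where $a=\sqrt{d-1}$.

The density $f$ of $F_d$ is proportional to $r^{a^2}e^{-r^2/2}$. For $0\le x<a$,
\[
\ln\frac{f(a+x)}{f(a-x)}=a^2\ln\frac{a+x}{a-x}-2ax\ge0 .
\]
Integrating $f(a+\cdot)\ge f(a-\cdot)$ over $[x,a)$ gives $1-F_d(a+x)\ge F_d(a-x)$, that is, $\tau_d(a-x)\ge a+x$. This settles the case $\rho\le a$. The case $\tau_d(\rho)\le a$ follows because $\tau_d$ is an involution. In the remaining case both terms exceed $a$.
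\end{IEEEproof}

\subsection{The Paired Mirroring Scheme}
The means $\mu_{X_t}$ can be computed online and subtracted, so assume $a_t=0$. Alice can compute $g_t$ from $X_{t-1}$ and $X_t$.

Let $m=M/2$. All parties, including Eve, maintain two matrices $G,H\in\R^{n\times m}$, initially zero. The $M$ columns of $[G\ H]$ are the candidate states. At time $t$, both matrices are first multiplied on the left by $A_t$. Then the following steps are performed for each column $\ell$ of $L_t$ in turn, with $g$ the corresponding entry of $g_t$.
\begin{enumerate}
\item Let $\cV\subset\R^m$ be the span of $\one$ and the rows of $G+H$.
\item If $K\le m$, Alice forms $\xi\in\R^m$ with $g$ in position $K$ and fresh standard Gaussians elsewhere. If $K>m$, she forms $\tilde\xi$ in the same way with $g$ in position $K-m$, and sets $\xi=\alpha_\cV(\tilde\xi)$.
\item She transmits $\xi$, and everyone updates
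\begin{equation}\label{eq:update}
G\leftarrow G+\ell\,\xi',\qquad H\leftarrow H+\ell\,\alpha_\cV(\xi)' .
\end{equation}
\end{enumerate}
Call the resulting matrices $G_t,H_t$. Bob outputs column $K$ of $[G_t\ H_t]$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The codimension of $\cV$ is at least $m-n-1\ge2$, so Lemma~\ref{lem:mirror} applies.

\emph{Decoding.} Since $\alpha_\cV$ is an involution, entry $K$ of $(\xi,\alpha_\cV(\xi))\in\R^M$ equals $g$. Column $K$ therefore follows~\eqref{eq:gauss} and equals $X_t$.

\emph{Eve's posterior.} Condition on $K$ and all earlier transmissions. This fixes $\cV$ and leaves $g$ standard Gaussian. So $\xi\sim\cN(0,I_m)$, directly if $K\le m$ and by Lemma~\ref{lem:mirror} if $K>m$. Hence the transmitted vectors are i.i.d.\ and jointly independent of $K$. The matrices are functions of $Z$. Given all of $Z$, the state $X_t$ is thus a uniformly chosen column of $[G_t\ H_t]$.

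\emph{Spread of the columns.} Let $S=G+H$ and $\nu=\xi+\alpha_\cV(\xi)$. The update~\eqref{eq:update} replaces $S$ by $S+\ell\nu'$. By Lemma~\ref{lem:mirror},
\[
\nu'\one=0,\qquad S\nu=0,\qquad\|\nu\|^2\ge\lambda:=4(m-n-2).
\]
So $S\one$ remains zero, and
\[
(S+\ell\nu')(S+\ell\nu')'=SS'+\|\nu\|^2\ell\ell'\succeq SS'+\lambda\,\ell\ell' .
\]
Over a whole time step, $S_t=G_t+H_t$ therefore satisfies
\[
S_tS_t'\succeq A_tS_{t-1}S_{t-1}'A_t'+\lambda L_tL_t' .
\]
The prior covariance satisfies $R_{X_t}=A_tR_{X_{t-1}}A_t'+L_tL_t'$. By induction, $S_tS_t'\succeq\lambda R_{X_t}$. Finally, $\E[X_t|Z]=S_t\one/M=0$, and
\[
R_{X_t|Z}=\frac{G_tG_t'+H_tH_t'}{M}
=\frac{S_tS_t'+(G_t-H_t)(G_t-H_t)'}{2M}
\succeq\frac{\lambda}{2M}R_{X_t}.
\]
Since $\lambda/(2M)=1-(2n+4)/M$, this proves~\eqref{eq:main}.
\end{IEEEproof}

\textbf{Remark.} Eve's best estimate is the prior mean, so the average distortion of~\cite{akdft} is exactly maximal as well. For $n=100$, the fraction $0.9998$ takes $20$ bits for any system~\eqref{eq:gauss}. The scheme of~\cite{akdft} uses $300$ bits, and its distortion decays to zero when $A$ is stable.

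\textbf{Complexity.} A time step takes $O(n^3M)$ arithmetic operations and $O(n)$ evaluations of $\tau_d$. Its packet has at most $nM/2$ real entries. Both costs are independent of the horizon, but they exceed those of~\cite{akdft}.

\subsection{Deterministic Encoders}
The short key does not depend on private randomness or on long packets. The following is an existence result, and its encoder relies on exact real arithmetic.

\begin{theorem}[Proof in Appendix~\ref{app:det}]\label{thm:det}
Let $M>2n+4$ be even and $0<c<1-(2n+4)/M$. There is a deterministic online cipher with $M$ key values and $Z_t\in\R^n$ such that, for every system~\eqref{eq:gauss}, a.s.\ $R_{X_t|Z}\succeq cR_{X_t}$ for all $t$.
\end{theorem}

\section{Lower Bounds on the Key Size}

Throughout this section $n\ge2$ and $0<\varepsilon<1$. The bounds concern $D_W$, so they also apply to the stronger matrix guarantee in~\eqref{eq:main}.

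\subsection{Online Ciphers}
The next proof repeatedly refreshes the state in a direction orthogonal to $n-1$ of the candidates. Those candidates receive their share of the noise, but contribute nothing in the direction being tested.

\begin{theorem}\label{thm:online}
Suppose that for every finite horizon some online cipher with $M$ key values attains $D_W\ge(1-\varepsilon)D_W^{\max}$ for all systems~\eqref{eq:gauss} of dimension $n$. Then $M\ge(n-1)/\varepsilon$.
\end{theorem}
\begin{IEEEproof}
Fix $T=2N$, such a cipher, $\eta\in(0,1)$ and a countable dense set $\mathcal D$ of unit vectors. Let $Y_1\sim\cN(0,I_n)$ and $w_1,\dots,w_N\sim\cN(0,1)$ be independent. For $\theta\in\mathcal D^N$, put $P_j=I-\theta_j\theta_j'$ and
\[
Y_{j+1}=P_jY_j+\theta_jw_j,\qquad X_{2j-1}=Y_j,\qquad X_{2j}=(\theta_j\theta_j'+\eta P_j)Y_j .
\]
This is a system~\eqref{eq:gauss}, because $X_{2j+1}=\eta^{-1}P_jX_{2j}+\theta_jw_j$. Its coefficients up to time $2j-1$ involve only $\theta_1,\dots,\theta_{j-1}$. Each $Y_j$ is standard Gaussian, so $D_W^{\max}\ge1$. Hence, for each fixed $\theta$,
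\begin{equation}\label{eq:second}
\E\big[\|X_{2j}\|^2\,\big|\,Z\big]\ge1-\varepsilon\quad\text{a.s.}
\end{equation}

Run all these systems with the same $K,\omega,Y_1,w_1,\dots,w_N$. Let $J$ consist of the $\min(M,n-1)$ most likely keys. Now choose $\theta$ adaptively: $\theta_j$ is the first element of $\mathcal D$ with
\[
|\theta_j'\,\Gamma_{2j-1}(Z_1^{2j-1},\kappa)|\le\eta\quad\text{for all }\kappa\in J .
\]
Such an element exists because $|J|<n$, and the rule is well defined because the cipher is online. The event that the rule selects a given $\theta$ is determined by the packets of the fixed system $\theta$. On that event the two runs coincide. Integrating~\eqref{eq:second} over these countably many events shows that $\E\|X_{2j}\|^2\ge1-\varepsilon$ in the adaptive run.

In that run, $\|Y_{j+1}\|^2=\|Y_j\|^2-(\theta_j'Y_j)^2+w_j^2$. Put $Q=\|Y_1\|^2+\sum_jw_j^2$, which has mean $n+N$ and is independent of $K$. Then $\|Y_j\|^2\le Q$ and $\sum_j(\theta_j'Y_j)^2\le Q$. When $K\in J$, we also have $(\theta_j'Y_j)^2\le\eta^2$. Therefore
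\[
N(1-\varepsilon)\le\sum_{j=1}^N\E\big[(\theta_j'Y_j)^2+\eta^2\|Y_j\|^2\big]
\le(n+N)\Pr(K\notin J)+N\eta^2(1+n+N).
\]
Now $\Pr(K\notin J)\le(1-(n-1)/M)_+$. Letting $\eta\to0$ and then $N\to\infty$ gives $1-\varepsilon\le(1-(n-1)/M)_+$, as required.
\end{IEEEproof}

\subsection{Dynamics Known in Advance}
A cipher designed for one known system escapes the preceding argument. Even so, the number of key values must grow linearly in $n$, already for time-invariant systems without noise. In particular, the condition on $A$ in Theorem~\ref{thm:two} cannot be dropped.

\begin{theorem}[Proof in Appendix~\ref{app:lti}]\label{thm:lti}
For every $\delta>0$ there are a system $X_{t+1}=AX_t$ in $\R^n$, with Gaussian $X_1$, and a finite horizon such that every cipher with $M\le n$ key values has
\[
D_W\le\Big(\frac Mn\ln\frac{en}{M}+\delta\Big)D_W^{\max}.
\]
\end{theorem}

For time-varying systems with noise, it must also grow linearly in $1/\varepsilon$.

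\begin{theorem}[Proof in Appendix~\ref{app:eps}]\label{thm:eps}
Suppose that every system~\eqref{eq:gauss} of dimension $n$ and finite horizon has a cipher with $M$ key values and $D_W\ge(1-\varepsilon)D_W^{\max}$. Then $M\ge1/(2\pi\varepsilon)$.
\end{theorem}

\begin{corollary}\label{cor:key}
Let $n\ge2$. Let $M_{\rm on}$ be the least number of key values with which online ciphers attain $D_W\ge(1-\varepsilon)D_W^{\max}$ for all systems~\eqref{eq:gauss} of dimension $n$ and all finite horizons. Define $M_{\rm adv}$ in the same way for ciphers that know the system in advance. Then
\[
\frac{n-1}{\varepsilon}\le M_{\rm on}\le2\Big\lceil\frac{n+2}{\varepsilon}\Big\rceil,\qquad
\max\Big\{(1-\sqrt{2\varepsilon})\,n,\ \frac1{2\pi\varepsilon}\Big\}\le M_{\rm adv}\le M_{\rm on}.
\]
\end{corollary}
\begin{IEEEproof}
Combine Theorems~\ref{thm:main}, \ref{thm:online}, \ref{thm:lti} and~\ref{thm:eps}, using $1-\beta\ln(e/\beta)\ge(1-\beta)^2/2$ for $0<\beta\le1$.
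\end{IEEEproof}

As $n$ grows, the gap between the two bounds on $\log_2M_{\rm on}$ tends to one bit.

\section{Conclusion}
In the setting where~\cite{akdft} approaches the maximum worst-case distortion with $3n$ bits, the maximum itself costs exactly two bits. For the class of all linear Gaussian systems of dimension $n\ge2$, a fraction $1-\varepsilon$ costs an online cipher $\log_2(n/\varepsilon)+O(1)$ bits, with no dependence on the horizon. When the dynamics are known in advance, our bounds place the number of key values between the orders $n+1/\varepsilon$ and $n/\varepsilon$. We have not determined the joint order in that case.

\section{Appendices}

\subsection{Proof of Theorem~\ref{thm:det}}\label{app:det}
Again assume $a_t=0$. Put $c_0=1-(2n+4)/M$ and $\gamma=\sqrt{c_0}-\sqrt c$. Number the scalar noise entries $g^{(1)},g^{(2)},\dots$ in the order in which they are processed, and let $\delta_i=\gamma2^{-i}$. The parties maintain $G,H$ and $\cV$ as before, but now only as reference quantities.

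\emph{One step.} At step $i$, let $P$ be the law of $(\xi,\alpha_\cV(\xi))\in\R^M$ for $\xi\sim\cN(0,I_m)$. Each of its $M$ marginals is $\cN(0,1)$. For $j\in\mathbb Z^M$, let $p_j$ be the $P$-measure of the cube $\delta_i(j+[0,1)^M)$. In each cube with $p_j>0$, fix a point of the form $(\xi_j,\alpha_\cV(\xi_j))$. Split $[0,1)$ into intervals $I_j$ of lengths $p_j$.

For a key $\kappa$ and an integer $l$, the Gaussian measure of $[l\delta_i,(l+1)\delta_i)$ is $\sum_{j:j_\kappa=l}p_j$. Split this interval into intervals $I_j^\kappa$, one for each $j$ with $j_\kappa=l$, of Gaussian measures $p_j$. Let $\psi_\kappa$ map each $I_j$ increasingly onto $I_j^\kappa$, carrying Lebesgue measure to Gaussian measure. Up to null sets, $\psi_\kappa$ is a measure-preserving bijection from $[0,1)$ to $\R$.

Alice sends the single number $z=\psi_K^{-1}(g^{(i)})$, and Bob recovers $g^{(i)}=\psi_K(z)$. Everyone finds the $j$ with $z\in I_j$ and applies~\eqref{eq:update} with $\xi_j$. For a given system only countably many subspaces $\cV$ occur, so these maps are measurable. At most $n$ numbers are sent per time step.

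\emph{Distortion.} Given $K$ and the earlier transmissions, $z$ is uniform. So $Z$ is independent of $K$. Eve's posterior for $X_t$ is uniform over the states $x_t(\kappa)$ decoded with the $M$ keys.

The spread bound in the proof of Theorem~\ref{thm:main} holds for any choice of the vectors $\xi\notin\cV$. Hence the columns $\bar x_t(\kappa)$ of $[G_t\ H_t]$ have covariance at least $c_0R_{X_t}$ under a uniform $\kappa$. Write $X_t=\sum_ih_ig^{(i)}$ with deterministic vectors $h_i$, so that $\sum_ih_ih_i'=R_{X_t}$. The $i$th noise entries used in $x_t(\kappa)$ and $\bar x_t(\kappa)$ differ by at most $\delta_i$. For every $v\in\R^n$ and every $\kappa$,
\[
|v'(x_t(\kappa)-\bar x_t(\kappa))|\le\sum_i|v'h_i|\,\delta_i\le\gamma\sqrt{v'R_{X_t}v}.
\]
The triangle inequality for standard deviations gives $\sqrt{v'R_{X_t|Z}v}\ge(\sqrt{c_0}-\gamma)\sqrt{v'R_{X_t}v}$, as required. \hfill$\blacksquare$

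\subsection{Proof of Theorem~\ref{thm:lti}}\label{app:lti}
\emph{The system.} Let $d=\lfloor n/2\rfloor$, and let $\zeta\in\mathbb C^d$ have independent $\cN(0,1)$ real and imaginary parts. For $u\in\mathbb C^d$, put
\[
\ell_u=d^{-1/2}\operatorname{Re}\sum_ju_j\zeta_j,\qquad\text{so that}\quad|\ell_u|\le\|u\|_\infty\|\zeta\|.
\]
Choose $\phi_1,\dots,\phi_d\in(0,\pi)$ that, together with $\pi$, are linearly independent over $\mathbb Q$. Put $u(t)=(e^{\mathrm i\phi_jt})_j$ and $y_t=\ell_{u(t)}$. For a small $\eta>0$, let
\[
X_t=(y_t,\ \eta y_{t+1},\ \dots,\ \eta y_{t+2d-1})',
\]
with a zero coordinate appended if $n$ is odd. The $2d$ numbers $e^{\pm\mathrm i\phi_j}$ are distinct, so $X_1$ determines $\zeta$ by the Vandermonde determinant. The sequence $y_t$ satisfies the real recurrence with these characteristic roots, so $X_{t+1}=AX_t$ for a fixed $A$. Since $\Var y_t=1$, we have $D_W^{\max}\ge1$. By Kronecker's theorem, choose $T$ so that $u(1),\dots,u(T)$ are $\eta$-dense, in $\|\cdot\|_\infty$, in the torus $\{u:|u_j|=1\text{ for all }j\}$.

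\emph{A direction of small variance.} Let $\beta=M/n$ and fix a value of $Z$. The posterior of $\zeta$ has at most $M$ atoms. Consider the vectors $u$ with $\|u\|_\infty\le1$ for which $\ell_u$ is the same on all atoms. They form a nonempty compact convex set, cut out by at most $M-1$ real linear equations. Take an extreme point $u$ and let $F=\{j:|u_j|<1\}$. If $2|F|>M-1$, a nonzero perturbation supported on $F$ would preserve the equations, contradicting extremality. So $|F|\le(M-1)/2\le\beta d$.

For $j\in F$, draw $\tilde u_j$ independently on the unit circle from the Poisson kernel at $u_j$. For $j\notin F$, let $\tilde u_j=u_j$. Then $\E\tilde u_j=u_j$, $\E(\tilde u_j-u_j)^2=0$ and $\E|\tilde u_j-u_j|^2\le1$. For fixed $\zeta$ and $a=\ln(1/\beta)$, it follows that
\[
\E_{\tilde u}\,\ell_{\tilde u-u}^2\le\frac1d\sum_{j\in F}\frac{|\zeta_j|^2}{2}
\le B:=\beta a+\frac1d\sum_{j=1}^d\Big(\frac{|\zeta_j|^2}2-a\Big)_+ .
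\]
Since $\ell_u$ is constant under the posterior, some point $\tilde u$ of the torus has $\Var(\ell_{\tilde u}|Z)\le\E[B|Z]$. Choosing $u(t)$ within $\eta$ of it gives
\[
\min_t\tr R_{X_t|Z}\le\Big(\sqrt{\E[B|Z]}+\eta\sqrt{\E[\|\zeta\|^2|Z]}\Big)^2+n\eta^2\,\E[\|\zeta\|^2|Z].
\]
Each $|\zeta_j|^2/2$ is exponential with mean one, so $\E B=\beta a+e^{-a}=\beta\ln(e/\beta)$. Also $\E\|\zeta\|^2\le n$. Taking expectations and using Minkowski's inequality,
\[
D_W\le\big(\sqrt{\beta\ln(e/\beta)}+\eta\sqrt n\big)^2+n^2\eta^2 .
\]
A sufficiently small $\eta$, depending only on $n$ and $\delta$, completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:eps}}\label{app:eps}
Padding with zeros reduces the claim to $n=2$. Put $c=1-\varepsilon$, and suppose for a contradiction that
\[
2\gamma:=(2\pi M)^{-1/2}-\sqrt\varepsilon>0 .
\]
Fix an integer $L$, to be chosen large in terms of $\gamma$ and $c$ only.

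\emph{Step 1: the systems.} Let $\theta_1,\theta_2,\dots$ be dense in the unit circle. For an integer $N$, put $D_i=\theta_i\theta_i'+N^{-1}(I-\theta_i\theta_i')$. From independent standard Gaussians $w_0,\dots,w_L$, form
\[
r_j=w_0+\dots+w_j,\qquad y_j=(r_{j-1}/\sqrt j,\ w_j)'\sim\cN(0,I_2)\quad(j\ge1).
\]
A \emph{block} is the sequence of states
\[
(w_0,0)',\quad D_1y_1,\dots,D_Ny_1,\quad\dots,\quad D_1y_L,\dots,D_Ny_L .
\]
Concatenate $N$ independent blocks. Since each $D_i$ is invertible, this is a system~\eqref{eq:gauss}, and $D_W^{\max}=1$. Take a cipher for it with $D_W\ge c$.

\emph{Step 2: a block that reveals almost nothing about the key.} We have $I(K;Z)\le\ln M$. By the chain rule, there are a block and a positive-probability set of values of the earlier packets, given each of which the mutual information between $K$ and that block's packets is at most $(\ln M)/N$. Condition on one such value, outside the null sets where the a.s.\ statements below fail. Let $p^N$ be the resulting law of $K$.

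Let $w_j(\kappa)$ be the value of $w_j$ that Bob would decode with key $\kappa$ at the time when $w_j$ enters the block. Let $\Xi$ be the array of these values, with rows indexed by $j$ and columns by $\kappa$. Define $r_j(\kappa)$ and $y_j(\kappa)$ from column $\kappa$ as in Step 1, and put $\pi_\kappa=\Pr(K=\kappa|\Xi)$. Then:
\begin{enumerate}
\item[(a)] By causality, given $K=\kappa$, the entry $w_j(\kappa)$ is standard Gaussian and independent of the earlier rows.
\item[(b)] Since $\E[\|X_t\|^2|Z]\ge c$ and $\Xi$ is a function of $Z$, a.s.\ $\sum_\kappa\pi_\kappa\|D_iy_j(\kappa)\|^2\ge c$ for $i\le N$ and $1\le j\le L$.
\item[(c)] By Pinsker's inequality, $\sum_\kappa\E|\pi_\kappa-p^N_\kappa|\le\sqrt{2(\ln M)/N}$.
\end{enumerate}

Let $N\to\infty$ along a subsequence on which $p^N\to p$, and let $\cK$ be the support of $p$. For $\kappa\in\cK$, (c) shows that the total variation distance between the law of $\Xi$ and its law given $K=\kappa$ tends to zero. By (a), the columns in $\cK$ are therefore tight. Pass to a weak limit of these columns. In the limit, each $w_j(\kappa)$ is standard Gaussian and independent of the earlier rows, without conditioning on the key.

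In (b), a term with $\kappa\notin\cK$ has expectation at most $2p^N_\kappa\to0$. For the other terms, $\pi_\kappa\to p_\kappa$ in probability. So the limit satisfies $\sum_{\kappa\in\cK}p_\kappa(\theta'y_j(\kappa))^2\ge c$ a.s.\ for every $\theta=\theta_i$, and by continuity for every unit vector $\theta$.

From now on, regard the limiting rows $w_j$ and $r_j$ as vectors in $\R^{\cK}$, with inner product $\langle x,y\rangle=\sum p_\kappa x(\kappa)y(\kappa)$ and norm $|\cdot|$. The last inequality gives $|w_j+ar_{j-1}|^2\ge c$ for all real $a$. With $e_j=|w_j|^2-c$, we obtain for $j\ge1$
\begin{equation}\label{eq:slack}
e_j\ge0,\qquad\langle w_j,r_{j-1}\rangle\le|r_{j-1}|\sqrt{e_j},\qquad\E[e_j\mid w_0,\dots,w_{j-1}]=\varepsilon .
\end{equation}

\emph{Step 3: one candidate outruns the norm.} Choose $\kappa$ with $p_\kappa\ge1/M$, and put $u_j=\sqrt{p_\kappa}\,w_j(\kappa)$. Given the earlier rows, $(u_j)_+$ has mean at least $(2\pi M)^{-1/2}$, $\sqrt{e_j}$ has mean at most $\sqrt\varepsilon$, and $|w_j|^2$ has mean one. So $(u_j)_+-\sqrt{e_j}-\gamma|w_j|^2$ has conditional mean at least $\gamma>0$. Also $\E|w_0|^2=1$. Hence, with positive probability,
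\begin{equation}\label{eq:event}
|w_0|\le1\quad\text{and}\quad u_j>\sqrt{e_j}+\gamma|w_j|^2\quad\text{for all }1\le j\le L .
\end{equation}
On this event, $u_j>\gamma c$ for $j\ge1$, and $|w_j|<1/\gamma$ because $u_j\le|w_j|$. Put
\[
\Delta_j=|r_j|-\sqrt{p_\kappa}\,r_j(\kappa)=|r_j|-\sum_{i=0}^ju_i\ \ge0 .
\]
Then $|r_j|\ge\gamma cj-1$. So $|r_j|\ge1/\gamma$ for $j\ge j_0:=\lceil(1+1/\gamma)/(\gamma c)\rceil$. For $j>j_0$, \eqref{eq:slack} gives
\[
|r_j|\le|r_{j-1}|+\sqrt{e_j}+\frac{|w_j|^2}{2|r_{j-1}|}\le|r_{j-1}|+\sqrt{e_j}+\frac\gamma2|w_j|^2 .
\]
With~\eqref{eq:event}, this yields $\Delta_j\le\Delta_{j-1}-\gamma c/2$. But $\Delta_{j_0}\le2|r_{j_0}|\le2+2j_0/\gamma$. For $L$ large in terms of $\gamma$ and $c$ we get $\Delta_L<0$, a contradiction. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{akdft} G.~K. Agarwal, M.~Karmoose, S.~Diggavi, C.~Fragouli, and P.~Tabuada, ``Distortion-based lightweight security for cyber-physical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~66, pp.~1588--1601, 2021. Theorem numbers refer to arXiv:2006.15998.
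\bibitem{cdc} G.~K. Agarwal, M.~Karmoose, S.~Diggavi, C.~Fragouli, and P.~Tabuada, ``Distorting an adversary's view in cyber-physical systems,'' in \emph{Proc. IEEE CDC}, 2018. arXiv:1809.04580.
\bibitem{shannon} C.~E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst. Tech. J.}, vol.~28, pp.~656--715, 1949.
\bibitem{yamamoto} H.~Yamamoto, ``Rate-distortion theory for the Shannon cipher system,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, 1997.
\bibitem{schieler} C.~Schieler and P.~Cuff, ``Secrecy is cheap if the adversary must reconstruct,'' 2012. arXiv:1205.3853.
\bibitem{tsai} C.-Y. Tsai, G.~K. Agarwal, C.~Fragouli, and S.~Diggavi, ``A distortion based approach for protecting inferences,'' 2017. arXiv:1703.00482.
\bibitem{tsiamis} A.~Tsiamis, K.~Gatsis, and G.~J. Pappas, ``An information matrix approach for state secrecy,'' 2018. arXiv:1809.07312.
\bibitem{pham} D.~T. Pham, ``Stochastic methods for sequential data assimilation in strongly nonlinear systems,'' \emph{Mon. Weather Rev.}, vol.~129, 2001.
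\bibitem{raanes} P.~N. Raanes, A.~Carrassi, and L.~Bertino, ``Extending the square root method to account for additive forecast noise in ensemble methods,'' 2015. arXiv:1507.06201.
\bibitem{durbin} J.~Durbin and S.~J. Koopman, ``Monte Carlo maximum likelihood estimation for non-Gaussian state space models,'' \emph{Biometrika}, vol.~84, 1997.
\bibitem{pinelis} I.~Pinelis, ``Optimal two-value zero-mean disintegration of zero-mean random variables,'' \emph{Electron. J. Probab.}, vol.~14, 2009.
\bibitem{rosenblatt} M.~Rosenblatt, ``Remarks on a multivariate transformation,'' \emph{Ann. Math. Statist.}, vol.~23, 1952.
\bibitem{genz} A.~Genz and J.~Monahan, ``Stochastic integration rules for infinite regions,'' \emph{SIAM J. Sci. Comput.}, vol.~19, 1998.
\bibitem{lacker} M.~Beiglb\"ock and D.~Lacker, ``Denseness of adapted processes among causal couplings,'' preprint, 2018.
\bibitem{beck} J.~Beck and T.~Fiala, ``\,`Integer-making' theorems,'' \emph{Discrete Appl. Math.}, vol.~3, 1981.
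\end{thebibliography}

\end{document}
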